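# Cycle Length and the Price of Unknown-but-Bounded Link Noise in Distributed Tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random perturbations allow a sensor to track a drifting minimum point although its measurements carry arbitrary bounded noise. We ask what accuracy remains possible when the noise on the communication links is arbitrary too. Each sensor observes a smooth, strongly convex function of a known projection of the error. The minimum point moves in the unit ball with speed at most $\delta$, transmitted symbols lie in $[-1,1]$, and link noise is bounded by $c\ge1$. The noise is fixed for $\tau$ instants at a time and may depend on everything that happened earlier. For every directed network we determine exactly which sensors can track at all. If a sensor cannot identify the parameter alone and its shortest directed cycle has length $g$, its minimax error is at least of order $\min\{1,\delta^{1/5}+\delta c^{2g}\}$. For $\tau\ge g$, an echo algorithm attains this order on connected bidirectional networks, directed rings and equal-sided directed tori whose sensors jointly identify the parameter. With independent zero-mean link noise, $c^{2g}$ can be replaced by $c^2$. Constants depend on the network and on $\tau$, and on general graphs our two exponents of $c$ may differ. On a ring with $c\ge2$, even deterministic noise can withhold one sensor's information from another for a time exponential in the number of sensors.**

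***Index Terms*—Distributed tracking, SPSA, unknown-but-bounded disturbances, arbitrary communication noise, minimax error, directed cycles, information percolation.**

## I. Introduction

A sensor network often has to follow a moving parameter that none of its members can identify alone. When only values of local losses are available, a natural tool is simultaneous perturbation stochastic approximation (SPSA) [2]. Methods of this type do not need random or centered observation noise. It suffices that the noise is bounded and does not anticipate the perturbation [3], [4].

Granichin, Erofeeva, Ivanskiy and Jiang [1] brought this property to distributed tracking by combining SPSA with a consensus protocol; see also [5]. Their observation noise is almost arbitrary, but their link noise is i.i.d. with zero mean. The same division appears elsewhere. In [6] the measurements are adversarial and the messages are exact. Work on noisy links assumes centered noise [7], [8], while the protocol of [9] for bounded disturbances reaches only approximate agreement. This leaves a basic question: *does randomization make arbitrary noise as harmless on the links as it is in the measurements?*

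The question has content when signals are limited and the noise can be as large as the signal, since otherwise signs are received without error. A single such link is a symmetrizable arbitrarily varying channel [10], [11]: the noise can imitate a second transmitter. The closest network results known to us are those of Kosut and Kliewer [12]. They study positivity of rates and equivalent noiseless links against an adversary that sees no transmissions. Two-way adversarial channels are studied in [13]. Our subject is quantitative: how the attainable accuracy depends on the noise level, the graph, and how soon the noise can react.

*Contributions.* The answer to the question is negative, and the loss is governed by directed cycles. In the model of Section III:

1. Theorem 1 gives a necessary and sufficient condition for tracking on any directed graph, a lower bound for all algorithms, and a constructive upper bound.
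2. Corollary 1 identifies networks on which the bounds match without logarithmic factors. The link term is $\delta c^4$ on bidirectional networks and $\delta c^{2n}$ on a directed ring of $n$ sensors, against at most $\delta c^2$ for independent zero-mean noise.
3. Theorem 2 shows that on a ring an exponential initial delay is unavoidable even for deterministic noise.

The main step is the lower bound. The noise simulates a phantom copy of a part of the network. The phantom cannot hear current transmissions, so its past is resampled after each round to make it appear that it did. The discrepancy can be detected only along paths that enter the phantom and leave it within one round.

Several ingredients are borrowed. Phantom copies go back to symmetrization [10], [11] and to covering arguments in distributed computing [14]. We bound the discrepancy by information percolation [15], [16], with a Hellinger estimate like that of [17]. The echo is a timed challenge and response, as in distance bounding [18]. Our relay rules resemble the closure procedure of [12], and the multiscale code adapts phase estimation [19]. The term $\delta^{1/5}$ comes from standard arguments in the spirit of [3], and we claim no novelty for it.

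Section II introduces the graph invariants and Section III the problem. Section IV contains the algorithm and the theorems, which Section V illustrates. The proofs are in the Appendix.

## II. Preliminaries

### A. Ears and Closed Sets

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a directed graph without loops on $\mathcal N=\{1,\dots,n\}$. A link $(j,i)\in\mathcal E$ carries symbols from $j$ to $i$. Walks and cycles are directed, and their length is the number of links.

*Definition 1.* An *ear* of $B\subseteq\mathcal N$ is a walk of length at least 2 whose ends lie in $B$ and whose other vertices lie outside $B$. The ends may coincide. The set $B$ is *$\ell$-closed* if it has no ear of length at most $\ell$.

Equivalently, every walk of length at most $\ell$ with both ends in $B$ stays in $B$. Intersections of $\ell$-closed sets are therefore $\ell$-closed. Let $\mathcal T_\ell(i)$ be the smallest $\ell$-closed set containing $i$. It is obtained from $\{i\}$ by attaching ears of length at most $\ell$ for as long as possible.

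### B. Relay Exponents

Fix an integer $\tau\ge1$. Define relations $j\Rightarrow_k i$ by three rules.

- **R0.** $i\Rightarrow_0 i$.
- **R1.** If $j\Rightarrow_k r$ and $r\Rightarrow_{k'}i$, then $j\Rightarrow_{\max(k,k')}i$.
- **R2.** Let $j$ be an interior vertex of a walk of length $\ell\le\tau$ from $b$ to $b'$. If $b\Rightarrow_k i$ and $b'\Rightarrow_{k'}i$, then $j\Rightarrow_{\ell+\max(k,k')}i$.

Let $\kappa(j,i)$ be the least $k$ for which $j\Rightarrow_k i$ can be derived. A minimum over the empty set is $\infty$. A shortest ear, of length $\ell$, adds $\ell-1$ new vertices, and $\ell\le2(\ell-1)$. Building the closure from shortest ears gives

$$\kappa(j,i)\le2(n-1),\qquad j\in\mathcal T_\tau(i).\tag{1}$$

## III. Distributed Tracking

### A. Non-stationary Losses

The unknown parameter is $\theta_t\in\mathbb R^d$. At instant $t=1,2,\dots$, sensor $j$ chooses a point $x_t^j\in\mathbb R^d$ and measures

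$$y_t^j=f_t^j\big(P^j(x_t^j-\theta_t)\big)+v_t^j.\tag{2}$$

Here $P^j$ is a known orthogonal projection, $f_t^j$ is an unknown function on its range, and $v_t^j$ is noise. The projections express partial information, as in the multi-target example of [1].

Call $S\subseteq\mathcal N$ *informative* if $\bigcap_{j\in S}\ker P^j=\{0\}$. Put

$$\ell_i=\min\{\ell\ge1:\mathcal T_\ell(i)\text{ is informative}\},\qquad \kappa_i=\min_{S\text{ informative}}\ \max_{j\in S}\kappa(j,i).$$

### B. Communication Network

At instant $t$, sensor $j$ puts a symbol $u_t^{i,j}\in[-1,1]$ on each link $(j,i)$, and sensor $i$ receives

$$\tilde u_t^{i,j}=u_t^{i,j}+w_t^{i,j}.\tag{3}$$

Time is divided into *rounds* of $\tau$ instants. At the start of each round, every sensor draws a private seed, uniform on $[0,1]$, which supplies its random choices for that round. The *data* of a sensor are its seeds, measurements and received symbols.

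An *algorithm* specifies $x_t^j$ and $u_t^{i,j}$ as Borel functions of the data held by $j$ at the start of instant $t$. It specifies the estimate $\hat\theta_t^j$ as a Borel function of the data held at the end of that instant. It may use the graph, the projections and all constants of the problem. Memory and computation are unrestricted.

### C. Example

Suppose that sensor 2 knows a sign $s$ which sensor 1 needs, and that $(2,1)$ is the only link. The noise can be an independent copy of what sensor 2 would send for $-s$. The received sequence then has the same law for both signs.

Now add the link $(1,2)$. Sensor 1 sends a random sign $\Delta$. Sensor 2 rescales what it hears, multiplies it by $s$, and returns it. If both noise values were fixed before $\Delta$ was drawn, the correlation between $\Delta$ and the reply is a known positive multiple of $s$. The message gets through, but it is attenuated by two links instead of one. Theorem 1 shows that no coding avoids this double loss.

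## IV. Main Result

### A. SPSA with Echoes

We describe the algorithm serving a sensor $i$ with $\kappa_i<\infty$. Let $S$ attain the minimum defining $\kappa_i$. The constants $\delta,M,c$ are those of Section IV-B.

*1) Local tracking.* Let $d_j=\operatorname{rank}P^j\ge1$ and fix an orthonormal basis of the range of $P^j$. Let $\zeta_t^j$ have independent equiprobable coordinates $\pm d_j^{-1/2}$ in this basis. Starting from $z_1^j=0$, sensor $j$ runs

$$x_t^j=z_t^j+\beta\zeta_t^j,\qquad z_{t+1}^j=\operatorname{Pr}\Big(z_t^j-\frac{\alpha d_j}{\beta}\,y_t^j\zeta_t^j\Big),\tag{4}$$

where $\beta=\delta^{1/5}$, $\alpha=\beta^4/M$, and $\operatorname{Pr}$ is the projection onto the unit ball. Sensors of rank zero only relay.

*2) Echo.* Take a walk $a_0,\dots,a_\ell$ with $\ell\le\tau$, and let an interior vertex $j=a_m$ hold a sign $s$. In the first instant of a round, $a_0$ sends a fresh random sign $\Delta$. In successive instants each interior vertex divides the received symbol by $1+c$ and forwards it. At position $m$ the symbol is also multiplied by $s$. Finally, $a_\ell$ divides its received symbol by $1+c$ and draws a sign $\Delta'$ with that mean.

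*3) Sending a sign from $j$ to $i$.* Follow a fixed derivation attaining $\kappa(j,i)$. Rule R0 needs no action. For R1, forward the sign through $r$. For R2, run an echo, send $\Delta$ from $b$ to $i$, then send $\Delta'$ from $b'$ to $i$, and multiply the two results.

Each such procedure has a known *gain* $\rho$: its output has mean $\rho s$ (Lemma 2). After each use of R1 or R2, repeat the procedure and take a majority. The number of repetitions is the least odd integer not below $3/\rho^2$.

To send a number in $[-1,1]$, spend one round drawing a sign with that mean, send the sign, and divide the result by the final gain.

*4) Phase code.* Group the rounds into frames of $D$ instants, just long enough to send, one after another, two numbers for each coordinate of each $z^j$, $j\in S$. Put

$$\lambda_m=24\cdot4^m(\delta^{1/5}+\delta D),$$

and let $m_*$ be the least $m\ge0$ with $\lambda_m\ge1$. A frame has *level* $m$ if its index is an odd multiple of $2^m$. In a frame of level $m\le m_*$, each coordinate $z$, taken at the start of the frame, is sent as the real and imaginary parts of $\exp(\mathrm iz/\lambda_m)$.

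For each coordinate, sensor $i$ forms the average $A_m$ of the last $2^m$ received values of level $m$. It sets $p_{m_*+1}=0$. For $m=m_*,\dots,0$, it takes $p_m$ to be a point nearest to $p_{m+1}$ satisfying

$$p_m/\lambda_m\equiv\arg A_m\pmod{2\pi},$$

with $\arg0=0$. The resulting coordinates $p_0$ form vectors $\hat z_t^j$, and

$$\hat\theta_t^i=\Big(\sum_{j\in S}P^j\Big)^{-1}\sum_{j\in S}\hat z_t^j.\tag{5}$$

Until all averages are available, the estimate is zero.

### B. Main Assumptions

**1:** Each $f_t^j$ is deterministic and $\mu$-strongly convex, has an $M$-Lipschitz gradient, and attains its minimum value 0 at the origin. Here $0<\mu<M$.

**2:** The trajectory is deterministic, $\|\theta_t\|\le1$, and $\|\theta_{t+1}-\theta_t\|\le\delta$, where $0<\delta\le1$.

**3:** $|v_t^j|\le c_v$ and $|w_t^{i,j}|\le c$, where $c_v>0$ and $c\ge1$.

**4:** There is a filtration $(\mathcal F_k)$ such that all data of rounds $1,\dots,k$ and all noise values of round $k+1$ are $\mathcal F_k$-measurable. The seeds of round $k+1$ are independent of each other and of $\mathcal F_k$.

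Assumption 4 extends to the links the usual SPSA requirement that the noise of an iteration does not anticipate its perturbation. In [1] an iteration lasts two instants. The noise may be biased, dependent across links, and adapted to all earlier rounds. Deterministic noise satisfies Assumption 4 for every $\tau$.

### C. Analysis of the Attainable Accuracy

A *scenario* is a choice of losses, trajectory and noises satisfying Assumptions 1–4. It may be tailored to the algorithm.

*Definition 2.* The *minimax tracking error* of sensor $i$ is

$$R_i=\inf_{\text{algorithms}}\ \limsup_{t\to\infty}\ \sup_{\text{scenarios}}\sqrt{\mathbb E\|\hat\theta_t^i-\theta_t\|^2}.$$

The zero estimate gives $R_i\le1$. Below, $C$ denotes positive constants that may depend on $\mathcal G$, the projections, $\tau,\mu,M,c_v$, but not on $\delta$ or $c$. The symbol $\asymp$ means equality up to such constants.

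**Theorem 1:** Let Assumptions 1–4 hold, and suppose that $\{i\}$ is not informative.

a) If $\ell_i>\tau$, then $R_i=1$, however small $\delta$ is.

b) If $\ell_i\le\tau$, then $\kappa_i\le2(n-1)$ and

$$C^{-1}\min\{1,\ \delta^{1/5}+\delta c^{2\ell_i}\}\ \le\ R_i\ \le\ C\min\{1,\ \delta^{1/5}+\delta c^{2\kappa_i}\}.\tag{6}$$

The upper bound is attained by algorithm (4)–(5) or by the zero estimate.

**Corollary 1:** In the setting of Theorem 1, let $g$ be the length of a shortest cycle through $i$. If $g>\tau$, then $R_i=1$. If $g\le\tau$, then $R_i\ge C^{-1}\min\{1,\delta^{1/5}+\delta c^{2g}\}$.

Suppose that $g\le\tau$ and that the sensors reachable from $i$ along links lying on cycles of length at most $g$ form an informative set. Then

$$R_i\asymp\min\{1,\ \delta^{1/5}+\delta c^{2g}\}.\tag{7}$$

When $\mathcal N$ is informative, the reachability condition holds for connected bidirectional networks ($g=2$), directed rings ($g=n$), and directed tori $\mathbb Z_g^m$. It holds on every graph with a cycle through $i$ if the other sensors each see the whole parameter.

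The link noise behind Theorem 1 reacts to earlier rounds. The next result uses noise that does not react at all.

**Theorem 2:** Let $\mathcal G$ be a directed ring of $n$ sensors and let $c\ge2$. Suppose that $\mathcal N\setminus\{j\}$ is not informative for some $j\ne i$. For every algorithm and every instant

$$T\le c^{\lfloor n/2\rfloor-1}/36,$$

there is a scenario with constant $\theta$, quadratic losses, no observation noise and deterministic link noise in which $\mathbb E\|\hat\theta_T^i-\theta\|^2\ge1/2$.

*Remarks.* 1. Suppose instead that the bounded link noise is i.i.d., has zero mean, and is independent of the past and of the seeds. Sending a sign over one link and rounding as in the echo then has gain $1/(1+c)$. The proof of the upper bound gives $C(\delta^{1/5}+\delta c^2)$ whenever the sensors having a path to $i$ form an informative set. Thus (7) separates arbitrary link noise from stochastic noise of the same amplitude.

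2. Under (7), the error tends to zero exactly when $\delta c^{2g}\to0$. A key shared in advance does not help. It would be $\mathcal F_0$-measurable, and the lower bounds hold conditionally on it.

3. One algorithm can serve all sensors by assigning to sensor $i$ the rounds congruent to $i$ modulo $n$.

4. The upper bound survives the averaged cost constraint of [1]. Activate each link at each instant with probability $q>0$, independently of all else, and let an inactive link deliver zero. This multiplies the gain of an echo by $q^\ell$, so only the constants change.

5. On a ring with deterministic noise and $\tau=n$, echoes deliver a sign with error probability at most $1/4$ in $O(n(1+c)^{2n})$ instants. Together with the proof of Theorem 2, this shows that the first sign takes time $c^{\Theta(n)}$ as $n\to\infty$, for $c\ge2$. Theorem 2 makes no claim about the steady state.

## V. Illustration

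The following values are computed from the formulas above; no simulation is involved. Let $d=n$ and let sensor $j$ see only coordinate $j$, so that every sensor is needed.

| Network | Sensor | Least sufficient $\tau$ | Link term in (6) |
|---|---|---|---|
| Complete graph, $n=6$ | any | 2 | $\delta c^4$ |
| Bidirectional ring, $n=6$ | any | 2 | $\delta c^4$ |
| Directed ring, $n=6$ | any | 6 | $\delta c^{12}$ |
| $1\leftrightarrow2\leftrightarrow3\leftrightarrow4$ with $1\to5\to4$ | 5 | 5 | $\delta c^{10}$ |
| The same network | 1 | 2 | between $\delta c^4$ and $\delta c^8$ |

For $c=10$, step 3 uses about $4.4\cdot10^4$ echoes per sign on a cycle of length 2, and about $9.4\cdot10^{12}$ on a cycle of length 6. The last two rows show why ears, and not only cycles, enter Theorem 1. With $\tau=2$, sensor 1 can use the measurements of sensor 5, although sensor 5 can use those of no other sensor.

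## VI. Conclusion

For bounded transmissions and noise fixed round by round, short ears decide whether tracking is possible. On the networks of Corollary 1, each link of the shortest cycle costs a factor of order $c^2$ in the admissible speed of the target, whatever algorithm is used.

Two gaps remain. We have not determined the exponent of $c$ when $\ell_i<\kappa_i$. There the two ends of an ear must communicate to compute a correlation, so bounds of the kind proved in [20] appear relevant. The exponents in Theorem 2 and Remark 5 also differ by a constant factor.

## Appendix

### A. The Upper Bound

Write $\|X\|_4=(\mathbb E\|X\|^4)^{1/4}$.

**Lemma 1:** For all sufficiently large $t$, uniformly over scenarios, $\|z_t^j-P^j\theta_t\|_4\le C\delta^{1/5}$.

*Proof.* Omit the superscript $j$ and put $\varepsilon_t=z_t-P\theta_t$. For $t$ in round $k+1$, condition on $\mathcal F_k$ and on the earlier perturbations of this round. This fixes $z_t$ and $v_t$ and leaves the law of $\zeta_t$ unchanged.

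We have $\mathbb E\zeta_t=0$, $\mathbb E\zeta_t\zeta_t^{\mathrm T}=P/d_j$ and $\|\zeta_t\|=1$. By Taylor's formula, the conditional mean of $d_jy_t\zeta_t/\beta$ is $\nabla f_t(\varepsilon_t)+b_t$ with $\|b_t\|\le d_jM\beta/2$. Also $|y_t|\le9M/2+c_v$.

A gradient step with $\alpha\le1/M$ contracts by $1-\alpha\mu$, and the projection is nonexpansive. Hence $\|\varepsilon_{t+1}\|\le\|X+Y\|+\delta$, where $X=\varepsilon_t-\alpha\nabla f_t(\varepsilon_t)-\alpha b_t$ is fixed by the conditioning, $Y$ has conditional mean zero, and

$$\|X\|\le(1-\alpha\mu)\|\varepsilon_t\|+C\alpha\beta,\qquad\|Y\|\le C\alpha/\beta.$$

In the expansion of the fourth power the term linear in $Y$ has mean zero, so

$$\mathbb E\|X+Y\|^4\le\mathbb E\big(\|X\|^4+8\|X\|^2\|Y\|^2+3\|Y\|^4\big)\le\big(\|X\|_4^2+4\|Y\|_4^2\big)^2.$$

By convexity, $\|X\|_4^2\le(1-\alpha\mu)\|\varepsilon_t\|_4^2+C\alpha\beta^2$. Now use $\alpha^2/\beta^2=\alpha\beta^2/M$, $\delta=M\alpha\beta$, and

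$$(x+\delta)^2\le(1+\alpha\mu/2)x^2+\big(1+2/(\alpha\mu)\big)\delta^2.$$

These give $\|\varepsilon_{t+1}\|_4^2\le(1-\alpha\mu/2)\|\varepsilon_t\|_4^2+C\alpha\beta^2$. Iteration proves the lemma. □

A *channel of gain $\rho$* from $j$ to $i$ is a procedure of fixed duration with the following property. If it starts after round $k$ with $j$ holding a sign $s$, it ends with $i$ holding a sign $\hat s$ such that $\mathbb E[\hat s\mid\mathcal F_k]=\rho s$ in every scenario.

**Lemma 2:** If $\kappa(j,i)<\infty$, step 3 gives a channel of known gain at least $1/2$ that uses at most $Cc^{2\kappa(j,i)}$ rounds.

*Proof.* First consider $N$ successive uses of a channel of gain $\rho$ with the same input. Each product $s\hat s$ is a sign whose conditional mean given the past equals $\rho$. The products are therefore i.i.d. and independent of the initial $\sigma$-algebra, whatever the noise does. For odd $N\ge3/\rho^2$, the majority is a channel whose gain depends only on $N$ and $\rho$. By Hoeffding's inequality this gain is at least $1-2e^{-3/2}>1/2$.

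Now use induction on the derivation. Rule R0 gives gain 1 in zero rounds. Under R1 the gains multiply by the tower property, so a bounded number of repetitions suffices.

Under R2, consider an echo in round $k+1$. All forwarded symbols lie in $[-1,1]$ by Assumption 3. The last rescaled symbol equals $(1+c)^{-\ell}s\Delta$ plus a function of $s$ and the noise of this round. That function is $\mathcal F_k$-measurable, so

$$\mathbb E[\Delta\Delta'\mid\mathcal F_k]=(1+c)^{-\ell}s.$$

The signs $\Delta,\Delta'$ are then sent over channels of gains $\rho_1,\rho_2\ge1/2$. By the tower property, the product of the outputs has gain $\rho_1\rho_2(1+c)^{-\ell}$. The majority step multiplies the duration by at most $Cc^{2\ell}$, as R2 requires. □

*Proof of the upper bound in Theorem 1.* If $\ell_i\le\tau$, then $\mathcal T_\tau(i)$ is informative, and (1) gives $\kappa_i\le2(n-1)$. By Lemma 2, $D\le Cc^{2\kappa_i}$. Every transmitted number is received without conditional bias and with modulus at most 2.

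Fix a large $t$ and a coordinate $p$ of $P^j\theta_t$. Say that level $m$ *fails* if $|A_m-\exp(\mathrm ip/\lambda_m)|>1/2$. The frames used in $A_m$ began at most $3\cdot4^mD$ instants ago. The difference has three parts:

- The drift contributes at most $3\cdot4^mD\delta/\lambda_m\le1/8$.
- The local errors contribute at most their average modulus divided by $\lambda_m$. By Lemma 1 and Markov's inequality for the fourth moment, this exceeds $1/8$ with probability at most $C4^{-4m}$.
- The transmission errors form an average of $2^m$ bounded martingale differences. By Azuma's inequality, its modulus exceeds $1/4$ with probability at most $4\exp(-2^m/C)$.

Thus level $m$ fails with probability at most $C4^{-4m}$.

We claim that $|p_m-p|\le\pi\lambda_m/6$ if none of the levels $m,\dots,m_*$ fails. For $m=m_*+1$ this follows from $|p|\le1$ and $\lambda_{m_*+1}\ge4$. If level $m$ does not fail, its congruence has a solution within $\lambda_m\arcsin(1/2)=\pi\lambda_m/6$ of $p$. By induction this solution is within $5\pi\lambda_m/6$ of $p_{m+1}$. Solutions are $2\pi\lambda_m$ apart, so it is the one selected.

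In every case $|p_m-p_{m+1}|\le\pi\lambda_m$. If $m$ is the highest failing level, it follows that $|p_0-p|\le2\pi\lambda_m$. Therefore

$$\mathbb E|p_0-p|^2\le\lambda_0^2+C\sum_{m\ge0}4^{2m}\lambda_0^2\,4^{-4m}\le C(\delta^{1/5}+\delta D)^2.$$

Substitution in (5), together with $R_i\le1$, completes the proof. □

### B. Tools for the Lower Bounds

Put $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The distance $H$ dominates the total variation distance $\mathrm{TV}$, and $H^2$ is jointly convex. We use three standard facts.

*(F1)* Let two chains have the same initial law, and let their kernels satisfy $H^2\le\gamma$ at every state. Then their $K$-step laws satisfy $H^2\le K\gamma$. Indeed, for $\gamma\le2$, successive integration bounds the affinity $\int\sqrt{dP\,dQ}$ below by $(1-\gamma/2)^K$.

*(F2)* Let $\mathbf e$ be a unit vector, and let the data have laws $Q^\pm$ when the target is $\pm r\mathbf e$. The average of the two mean-square errors is at least $r^2(1-\mathrm{TV}(Q^+,Q^-))$. To see this, integrate $\|\hat\theta-r\mathbf e\|^2+\|\hat\theta+r\mathbf e\|^2\ge2r^2$ against $\min(dQ^+,dQ^-)$.

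*(F3)* The density $q_h(w)=h^{-1}\cos^2(\pi w/(2h))$ on $[-h,h]$ satisfies

$$H^2\big(q_h(\cdot-u),q_h(\cdot-u')\big)\le(u-u')^2\int\big((\sqrt{q_h})'\big)^2=\frac{\pi^2(u-u')^2}{4h^2}.$$

Let $q_0$ denote the point mass at zero. Put $\eta=\min\{1,4\pi^2/h^2\}$, with $\eta=1$ for $h=0$. The next lemma is a variance version of [16, Theorem 5]. We include a proof because our alphabets are continuous.

**Lemma 3:** Let a finite acyclic directed graph have a source $X$, uniform on $\{0,1\}$. Let each other vertex be a $[-1,1]$-valued Borel function of its parents plus independent noise with law $q_h$. Retain each of these vertices independently with probability $\eta$. For a set $V$ of vertices, let $\operatorname{perc}(V)$ be the probability that a retained path joins $X$ to $V$. Then

$$H^2\big(\operatorname{Law}(V\mid X=0),\operatorname{Law}(V\mid X=1)\big)\le2\operatorname{perc}(V).$$

*Proof.* Let $W=U+Z$, where $|U|\le1$ and $Z\sim q_h$. Let $\xi$ be bounded and centered, with $(\xi,U)$ independent of $Z$. We first show that

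$$\mathbb E\big(\mathbb E[\xi\mid W]\big)^2\le\eta\,\mathbb E\xi^2.\tag{8}$$

For $\eta=1$ this is Jensen's inequality. Otherwise put $a(w)=\sqrt{q_h(w-U)}$ and $\bar a(w)=\mathbb Ea(w)$. By the Cauchy–Schwarz inequality,

$$(\mathbb E\xi a^2)^2=\big(\mathbb E\,\xi(a-\bar a)(a+\bar a)\big)^2\le4\,\mathbb Ea^2\cdot\mathbb E\,\xi^2(a-\bar a)^2.$$

Divide by $\mathbb Ea^2$, which is the density of $W$, and integrate over $w$. By (F3) and Jensen's inequality, $\int(a-\bar a)^2dw\le\pi^2/h^2$. This proves (8).

Put $J(V)=\operatorname{Var}\mathbb E[X\mid V]$, and order the vertices topologically, starting with $X$. Let $W\neq X$ come after all vertices of $V$, and let $\operatorname{pa}W$ be its set of parents. Apply (8) conditionally on $V$ to $\xi=\mathbb E[X\mid V,\operatorname{pa}W]-\mathbb E[X\mid V]$. Orthogonality of martingale increments gives

$$J(V\cup\{W\})\le(1-\eta)J(V)+\eta J(V\cup\operatorname{pa}W).$$

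Conditioning on whether $W$ is retained shows that $\operatorname{perc}$ satisfies the same relation with equality. Since $J(\emptyset)=0$ and $J(\{X\})=1/4$, induction on the last vertex gives $J(V)\le\operatorname{perc}(V)/4$. Finally, if $Q_0,Q_1$ are the two conditional laws, then

$$J(V)=\frac18\int\frac{(dQ_1-dQ_0)^2}{dQ_0+dQ_1}\ge\frac18H^2(Q_0,Q_1).\qquad\square$$

### C. The Phantom Network

**Lemma 4:** Let $B\ni i$ have no ear shorter than $\ell$. Let $\mathbf e$ be a unit vector with $P^j\mathbf e=0$ for all $j\in B$. Take $f_t^j(z)=\mu\|z\|^2/2$, $v_t^j=0$ and $\theta_t^\pm=\pm r_t\mathbf e$, where $r_t=0$ for $t\le k_0\tau$. For every algorithm there are link noises satisfying Assumptions 3–4, one for each sign, such that for every $K$ the laws $Q^\pm$ of the data of $i$ after round $k_0+K$ satisfy

$$H^2(Q^+,Q^-)\le C_1Kc^{-2\ell}.$$

Here $C_1$ depends only on $\mathcal G$ and $\tau$. If $\ell>\tau$, then $Q^+=Q^-$.

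*Proof.* Put $A=\mathcal N\setminus B$ and $h=(c-1)/2$, so that $\eta\le64\pi^2c^{-2}$. Use zero noise in the first $k_0$ rounds, during which the two scenarios coincide.

*Step 1: a common reference process.* After round $k_0$, replace $A$ by two copies $A^+,A^-$. Both inherit the data of $A$ and continue with independent seeds. Copy $A^\sigma$ measures the losses for $\theta^\sigma$. The losses of $B$ do not depend on the sign. The links operate as follows, with each $Z$ a fresh variable of law $q_h$.

- Links inside $B$ are noiseless.
- A link inside $A^\sigma$, or from $B$ to $A^\sigma$, delivers its symbol plus $Z^\sigma$.
- A link from $A$ to $B$ delivers $o^++o^-$. Here $o^\sigma=u^\sigma+Z^\sigma$, and $u^\sigma$ is the symbol sent by $A^\sigma$.

The accumulated data of this doubled network form a Markov chain indexed by rounds. Denote its kernel for the current round by $\Pi$.

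The pair $(B,A^\sigma)$ behaves like the true network under $\theta^\sigma$, with noise bounded by $1+2h=c$. However, this noise violates Assumption 4, because the phantom $A^{-\sigma}$ hears the current symbols of $B$.

*Step 2: an admissible approximation.* Fix $\sigma$. Let $\Xi$ consist of the current seeds of $B$ and $A^\sigma$ and the current variables $Z^\sigma$. Let $O$ be the list of all $o^{-\sigma}$ in the round. Given the previous state, the new data of $B$ and $A^\sigma$ are functions of $(\Xi,O)$. Define a kernel $\Pi^\sigma$ by three operations.

1. Draw the variables $Z^\sigma$. Generate $O$ by a trial run of $A^{-\sigma}$ from its present data, with auxiliary seeds and noises, replacing every symbol sent by $B$ with zero.
2. Draw the seeds of $B$ and $A^\sigma$, and run these sensors with the given $O$ and $Z^\sigma$.
3. Keep $O$ but discard the rest of the trial run. Draw the new data of $A^{-\sigma}$ from their conditional law under $\Pi$ given $(\Xi,O)$.

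All spaces are Borel, so a measurable version of this conditional law exists. Any version will do.

Under $\Pi^\sigma$, the pair $(B,A^\sigma)$ is the true network. All its noise for the round is fixed in operation 1, before the true seeds are drawn. Assumptions 3–4 therefore hold, with $\mathcal F_k$ generated by everything drawn before operation 2 of round $k+1$.

*Step 3: the cost of one round.* The kernels $\Pi$ and $\Pi^\sigma$ give the same law to $\Xi$, and the same conditional law to the new state given $(\Xi,O)$. It suffices to compare the laws of $O$ given $\Xi$. By convexity of $H^2$, we may also fix a common value of the phantom's seeds in the reference run and the trial run.

The symbols sent by $B$ at any instant are now deterministic functions of the earlier components of $O$. On entry to the phantom, multiply them by a uniform switch $X\in\{0,1\}$. Then $X=1$ produces the law of $O$ under $\Pi$, and $X=0$ produces its law under $\Pi^\sigma$.

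Apply Lemma 3 with one vertex for each instant of the round and each link having an end in $A$. Its value is the corresponding noisy symbol of the phantom. For a link leaving $a\in A$, the parents are the earlier symbols on links entering $a$. For a link leaving $B$, the parents are $X$ and the earlier components of $O$.

Stop any path from $X$ to $O$ at its first vertex in $O$. It starts with a link from $B$ to $A$, follows consecutive links inside $A$, and ends with a link into $B$. It thus traces an ear of $B$ at strictly increasing instants. Apart from $X$, it has at least $\ell$ and at most $\tau$ vertices.

The number of such paths is bounded in terms of $\mathcal G$ and $\tau$. Lemma 3 and a union bound give, at every state,

$$H^2(\Pi,\Pi^\sigma)\le Cc^{-2\ell}.$$

If $\ell>\tau$, there are no such paths and the kernels coincide.

By (F1), each of $Q^+$ and $Q^-$ is within squared distance $CKc^{-2\ell}$ of the law of the data of $i$ in the reference process, and equals that law if $\ell>\tau$. The triangle inequality finishes the proof. □

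### D. Lower Bounds in Theorem 1 and Proof of Corollary 1

*Part a).* The set $B=\mathcal T_\tau(i)$ is not informative and has no ear shorter than $\tau+1$. Apply Lemma 4 with $k_0=0$ and $r_t\equiv1$. The two laws coincide at all times, so (F2) gives $R_i\ge1$.

*The link term in part b).* Since $\mathcal T_1(i)=\{i\}$, we have $\ell_i\ge2$. The set $B=\mathcal T_{\ell_i-1}(i)$ is not informative. Apply Lemma 4 with

$$\ell=\ell_i,\qquad r_t=\min\{1,\delta(t-k_0\tau)_+\},\qquad K=\lfloor c^{2\ell_i}/(4C_1)\rfloor.$$

If $K\ge1$, then $\mathrm{TV}\le1/2$ at instant $(k_0+K)\tau$. Since $k_0$ is arbitrary, (F2) yields

$$R_i\ge\min\{1,\delta K\tau\}/\sqrt2\ge C^{-1}\min\{1,\delta c^{2\ell_i}\}.$$

If $K=0$, then $\delta c^{2\ell_i}\le4C_1\delta^{1/5}$, and the next bound covers this case.

*The measurement term in part b).* Take zero link noise and i.i.d. observation noise with density $q_{c_v}$. Fix a unit vector $\mathbf e$ and $0<r\le1$. Let $\theta_t^\pm$ rest at zero for an arbitrarily long time and then move symmetrically to $\pm r\mathbf e$ in $\lceil r/\delta\rceil$ steps.

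Choose a smooth $\chi:\mathbb R^d\to[0,1]$ equal to 1 on the unit ball and to 0 outside the ball of radius 2. Let the loss of sensor $j$ at $x$ be $G(P^jx;P^j\theta_t^\pm)$, where

$$G(z;p)=\frac{\mu+M}{4}\Big(\|z\|^2-2\langle p,z\rangle\,\chi\big(z/(\Lambda r)\big)+\|p\|^2\Big).$$

For $\|p\|\le r$, the Hessian of the middle term is $O(1/\Lambda)$. For a large constant $\Lambda\ge2$, the Hessian of $G$ therefore lies between $\mu I$ and $MI$. Near $p$ the function equals $(\mu+M)\|z-p\|^2/4$, so Assumption 1 holds. Moreover, $|G(z;p)-G(z;-p)|\le Cr^2$ for every $z$.

By (F3) and (F1), the joint data of all sensors satisfy $H^2\le Cr^4\lceil r/\delta\rceil$ at the end of the motion. This is at most $1/4$ when $r$ is a sufficiently small constant multiple of $\delta^{1/5}$. Then (F2) gives $R_i\ge C^{-1}\delta^{1/5}$. The larger of the two lower bounds gives (6). □

*Proof of Corollary 1.* The set $\{i\}$ has no ear shorter than $g$, so $\ell_i\ge g$. The first two claims follow from Theorem 1.

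Let $g\le\tau$, and let a link $(r,j)$ lie on a cycle of length at most $g$. Rule R2 with both ends and the receiver equal to $r$ gives $\kappa(j,r)\le g$. Also, every $g$-closed set containing $r$ contains $j$. By R1 and induction along paths, every sensor $j$ in the stated informative set has $\kappa(j,i)\le g$ and belongs to $\mathcal T_g(i)$. Hence $\ell_i=g$ and $\kappa_i\le g$, and (6) gives (7). □

### E. Proof of Theorem 2

Split the ring into two arcs $A\ni j$ and $B\ni i$, each with at least $\lfloor n/2\rfloor$ sensors. Choose a unit vector $\mathbf e$ annihilated by the projections of $B$. Take $\theta=\pm\mathbf e$, losses $\mu\|z\|^2/2$ and no observation noise. Put $L=\lfloor c\rfloor+1$ and $K=L^{\lfloor n/2\rfloor-1}$, so that $T\le K/36$.

*Step 1: trees of copies.* The *tree* of an arc has one copy of the last sensor at its root. Each copy of a sensor other than the first receives the sum of the outputs of $L$ copies of its predecessor. The leaves are copies of the first sensor and receive external input sequences. There are at least $K$ leaves, and all copies use independent seeds.

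The output of the tree is the output of its root plus i.i.d. noise uniform on $[-1/2,1/2]$. This gives three trees: $A^+$, $A^-$ and $B$. Define laws $\nu^+,\nu^-,\nu$ on $\mathbb R^T$ by two requirements.

- Tree $A^\pm$, fed with independent inputs of law $\nu$, has output law $\nu^\pm$.
- Tree $B$, fed with independent inputs of law $\nu^+*\nu^-$, has output law $\nu$.

An output at instant $t$ depends only on inputs before $t$, so these requirements define the three laws by induction on $t$.

The output of each tree lies in $[-3/2,3/2]^T$. Given all inputs and seeds, it is uniform on a unit cube. Its mutual information with all the inputs is therefore at most $T\ln3$. The inputs are independent, and the symmetries of the tree act transitively on its leaves. Superadditivity of information for independent inputs gives

$$I(\text{one input};\text{output})\le T\ln3/K.\tag{9}$$

*Step 2: the noise.* For the sign $\sigma$, identify the true arcs with one branch of tree $A^\sigma$ and one branch of tree $B$. Denote the outputs of these trees by $a$ and $b$. Feed $b$ to the true leaf of $A^\sigma$. Feed $a+a'$ to the true leaf of $B$, where $a'\sim\nu^{-\sigma}$ is independent. Feed all other leaves independently, with the laws of Step 1.

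No copy outside the true branches hears a true sensor. All link noise is therefore independent of the true seeds. It is bounded by $L-1\le c$ inside the arcs, by $1/2$ on the link from $B$ to $A$, and by $2\le c$ on the link from $A$ to $B$.

*Step 3: opening the loop.* Let $\varphi(a|b)$ be the output density of tree $A^\sigma$ when its true leaf receives a fixed sequence $b$. Let $\Omega$ consist of $a'$ and of the seeds and other inputs of tree $B$. Let $\psi(b|a,\Omega)$ be the output density of that tree for fixed $a$, and let $\psi(b|a)$ be its average over $\Omega$. Let $\bar\varphi,\bar\psi$ be the densities of $\nu^\sigma,\nu$.

Given $\Omega$, the actual joint density of $(a,b)$ is $\varphi(a|b)\psi(b|a,\Omega)$. Indeed, if the seeds and other inputs of both trees are fixed, causality makes the joint density the product of the uniform noise densities over all instants. Averaging over the randomness of tree $A^\sigma$ gives the formula.

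Compare this with the open-loop density $\bar\varphi(a)\psi(b|a,\Omega)$. Put $\Gamma=(1-\varphi/\bar\varphi)_+\in[0,1]$, with $\Gamma=0$ where $\bar\varphi=0$. The total variation distance between the two laws of $(a,b,\Omega)$ is

$$\int\Gamma\bar\varphi\psi\ \le\ \int\Gamma\bar\varphi\bar\psi+\mathrm{TV}(\bar\varphi\psi,\bar\varphi\bar\psi)\ =\ \mathrm{TV}(\varphi\bar\psi,\bar\varphi\bar\psi)+\mathrm{TV}(\bar\varphi\psi,\bar\varphi\bar\psi).$$

By Step 1, both $\varphi\bar\psi$ and $\bar\varphi\psi$ have marginals $\bar\varphi$ and $\bar\psi$. Both mutual informations obey (9); for the second, use $I(a;b)\le I(a+a';b)$. By Pinsker's inequality, each of the last two terms is at most $\sqrt{\ln3/72}<1/8$.

In the open loop, the data of sensor $i$ depend on $(a,a')$ only through $a+a'$. Its law $\nu^+*\nu^-$ is the same for both signs. The two actual laws of these data are therefore within total variation $1/2$.

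By (F2), the mean-square error at instant $T$, averaged over the sign and the noise, is at least $1/2$. Since the noise is independent of the true seeds, some sign and some fixed realization of the noise give an error of at least $1/2$. □
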